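\documentclass[oneside,11pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Pb}{\mathbf{Pr}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\pf}{\noindent\textbf{Proof:}\ \ }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Linear Sketches, Zipf Histograms and the Optimality of\\ Sign Cauchy Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Samorodnitsky and Hopcroft observed that the collision probability of {\em sign Cauchy projections} is close to a function of the chi-square ($\chi^2$) similarity. We prove that in high dimension no other choice of projection removes the remaining error. Our main result is a reduction: every linear sketch with $k$ measurements of $D$-dimensional histograms, with any decoder, can be simulated by $k$ possibly dependent Cauchy projections, at an additive loss of $O((k/\log D)^{1/6})$. We derive three consequences for sign projections as $D\to\infty$. For the acos-$\chi^2$-kernel, sign Cauchy projections have exactly the smallest worst-case error among all random hyperplanes, and this error exceeds $0.0315$. Among hyperplanes that separate disjoint histograms with probability $1/2$, they are exactly optimal for every continuous function of the $\chi^2$ similarity, and the error always exceeds $0.0155$. Finally, hyperplanes can separate similarity $1-\delta$ from similarity $1-\delta'$ only if $\delta'\leq(1+o(1))\delta^2\log^2(1/\delta)$, and Cauchy projections attain this threshold.
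\end{abstract}

\section{Introduction}

Histograms are a standard representation of documents, images and network traffic. Let $\Delta_D$ be the set of nonnegative vectors in $\mathbb{R}^D$ whose entries sum to one. Two histograms $u,v\in\Delta_D$ are often compared by their $\chi^2$ similarity
\begin{align}
\rho=\rho(u,v)=\sum_{i=1}^D\frac{2u_iv_i}{u_i+v_i},\qquad\text{where } 0/0=0 .
\end{align}
A random vector $r\in\mathbb{R}^D$ compresses $u$ to the bit $\sign(ur)$, where $ur=\sum_iu_ir_i$ and $\sign(0)=1$. Following Li, Samorodnitsky and Hopcroft~\cite{LSH}, we call
\begin{align}
P_r(u,v)=\Pb\left(\sign(ur)\neq\sign(vr)\right)
\end{align}
the {\em collision probability}. We write $P(u,v)$ when the $r_i$ are i.i.d.\ standard Cauchy. Two approximations of $P(u,v)$ were proposed in~\cite{LSH}:
\begin{align}
f_1(\rho)=\frac1\pi\cos^{-1}\rho,\qquad
f_2(\rho)=\frac12-\frac{2}{\pi^2}\int_0^{\pi/2}\tan^{-1}\left(\frac{\rho}{2-2\rho}\tan t\right)dt .
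\end{align}
The first allows a linear classifier to imitate the acos-$\chi^2$-kernel $1-f_1(\rho)$. The second was proved to have error below $0.0192$ on binary data.

The Cauchy distribution entered that work as one member of the stable family, and it was not designed for the $\chi^2$ similarity. One might therefore hope to reduce the error with some other distribution, perhaps sparse, skewed, or with dependent entries tuned to the dimension. This paper shows that the hope fails in the worst case.

\subsection{Linear Sketches and Cauchy Sketches}

A {\em linear sketch} is an arbitrary random matrix $\R\in\mathbb{R}^{D\times k}$, drawn independently of the data. A decoder sees $\R$, $u\R$ and $v\R$, and may use further randomness. We place no limit on precision or running time.

Call a distribution on $\mathbb{R}^k$ a {\em Cauchy law} if its marginals are standard Cauchy and it is strictly 1-stable, i.e., every convex combination of independent samples has the same distribution as one sample. A {\em Cauchy sketch} draws a seed, which selects a Cauchy law, and then draws the rows of a matrix $\C$ independently from this law. Each column of $\C$ is thus an ordinary Cauchy projection, although different columns may be dependent. The decoder sees only the seed, $u\C$ and $v\C$, so one Cauchy sketch serves all dimensions.

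\subsection{The Limits of Improvement}

Our results are as follows.
\begin{enumerate}
\item For the $\chi^2$ similarity, every linear sketch with $k=o(\log D)$ can be replaced by a Cauchy sketch with the same $k$, at a vanishing additive loss (Theorem~\ref{thm_reduction}).
\item Call $r$ {\em balanced} if $P_r(u,v)=1/2$ whenever $\rho(u,v)=0$. This covers all vectors with independent, symmetric, continuously distributed entries. For every continuous $f$, sign Cauchy projections minimize the worst-case value of $|P_r-f(\rho)|$ among balanced projections as $D\to\infty$ (Theorem~\ref{thm_balanced}).
\item For $f=f_1$ they are optimal among {\em all} projections (Theorem~\ref{thm_acos}). Changing both $f$ and $r$ still leaves a constant error (Theorem~\ref{thm_link}).
\item They have the asymptotically best ability to tell near duplicates from more distant pairs (Theorem~\ref{thm_near}).
\end{enumerate}
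These are statements about worst-case data in the limit of high dimension. Our rate of convergence is too slow to give numerical guarantees at practical values of $D$.

\subsection{Data Streams and Earlier Work}

Linear sketches are the natural model when histograms are updated in a stream~\cite{LNW}. Guha, Indyk and McGregor~\cite{GIM} showed that in such streams the $\chi^2$ distance admits additive, but not multiplicative, approximation in small space. More is possible if the coordinates can be transformed nonlinearly before sketching or hashing~\cite{AKMVV,CEFM}. These results do not identify the best projection. Later studies of sign Cauchy projections~\cite{Li15,Li16,Li23} use the approximation of~\cite{LSH} and evaluate it empirically. We know of no earlier result on its optimality.

Two reductions are close in spirit to ours. Andoni, Krauthgamer and Razenshteyn~\cite{AKR} showed that a norm with a good sketch embeds into $l_p$ for $p<1$. It can then be sketched by stable projections, at a loss in the approximation factor. Pettie and Wang~\cite{PW} observed that L\'evy processes arise as limits of linear sketches on replicated inputs. Our reduction singles out the Cauchy laws, and it preserves both the number of measurements and the limiting error.

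The proof uses the series representation of stable laws due to LePage, Woodroofe and Zinn~\cite{LWZ}, which Pisier~\cite{Pisier} used to find $l_p$ subspaces in Banach spaces. Hiding a signal from a sketch by adding noise to the input is a familiar device (e.g.,~\cite{PrW}). We choose the scale of the noise by a leave-one-out argument for leverage scores, as in~\cite{CLMMPS}.

\subsection{Paper Organization}

Section~\ref{sec_pairs} computes the collision probability for three test pairs. Section~\ref{sec_reduction} presents the reduction, and Section~\ref{sec_sign} applies it to sign projections. Section~\ref{sec_approx} gives explicit error bounds, Section~\ref{sec_near} treats near neighbor search, and Section~\ref{sec_conclusion} concludes. The longer proofs are in the appendices.

\section{Three Pairs of Histograms}\label{sec_pairs}

Let $x,y$ be the Cauchy projections of $u,v$. We will need shifted thresholds, so for $c,c_1,c_2\in[-\infty,\infty]$ we define
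\begin{align}\notag
P^{c}(u,v)=\Pb\left(\sign(x+c)\neq\sign(y+c)\right),\qquad
\Psi_{u,v}(c_1,c_2)=\mathrm{Cov}\left(\sign(x+c_1),\sign(y+c_2)\right).
\end{align}
Without shifts, the formula in the next lemma is a special case of known formulas for mixed moments of stable vectors; see Molchanov~\cite[Section 6.2]{Mol}.

\begin{lemma}\label{lem_formula}
For $|z|\leq1$, let $F(z)=\left\|\frac{1+z}{2}u-\frac{1-z}{2}v\right\|_1\geq|z|$. Then
\begin{align}\label{eqn_formula}
P^c(u,v)=\frac{1}{\pi^2}\int_{-1}^1\log\left(1+\frac{F(z)^2/z^2-1}{1+c^2}\right)\frac{dz}{1-z^2}.
\end{align}
Moreover, $P^c(u,v)\leq P(u,v)$ and $\Psi_{u,v}(c_1,c_2)\leq1-2P(u,v)$ for all shifts.
\end{lemma}
\pf See Appendix~\ref{app_formula}.\done

Write $h_t=\left(\frac{1+t}{2},\frac{1-t}{2}\right)$ for $|t|\leq 1$. Each of the following pairs has similarity $\rho=1-\delta$:
\begin{align}\notag
A_\delta=\left(h_{\sqrt\delta},\,h_{-\sqrt\delta}\right),\qquad
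B_\delta=\left(h_1,\,h_{(1-3\delta)/(1+\delta)}\right),\qquad
O_\delta=\big((\rho,\delta,0),\,(\rho,0,\delta)\big).
\end{align}
For rational $\delta$, the last two are equivalent to binary data, for which~\cite{LSH} gives the collision probability in another form.

\begin{lemma}\label{lem_pairs}
Let $\Phi(t)=\sum_{j\geq0}t^{2j+1}/(2j+1)^2$. For $0<\delta<1$,
\begin{align}\notag
&P(A_\delta)=\frac{4}{\pi^2}\Phi(\sqrt\delta),\qquad
P(O_\delta)=\frac13-\frac{2}{\pi^2}\sum_{j\geq1}\frac{(1-2\delta)^j}{j^2},\\\notag
&P(B_\delta)=\frac{2}{\pi^2}\int_0^{2\delta/(1-\delta)}\frac{\log(1/s)}{1-s^2}ds=f_2(1-\delta).
\end{align}
With $\theta_c=2P^c(h_1,h_{-1})$, we have $P^c(A_\delta)\geq\theta_cP(A_\delta)$. If $\delta\leq1/3$, we also have $P^c(B_\delta)\leq\theta_cP(B_\delta)$.
\end{lemma}
\pf See Appendix~\ref{app_formula}.\done

We record three comparisons, rounded to five decimals:
\begin{align}
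f_1(20/21)&=0.09863, & P(B_{1/21})&=0.06710,\label{eqn_num1}\\
P(O_{2/3})&=0.39596, & P(A_{2/3})&=0.36483,\label{eqn_num2}\\
P(A_{1/36})&=0.06776, & P(B_{1/36})&=0.04476.\label{eqn_num3}
\end{align}
So far these discrepancies concern only the Cauchy distribution. The next section transfers them to all others.

\section{Linear Sketches and the Reduction to Cauchy Sketches}\label{sec_reduction}

All constants in $O(\cdot)$ are absolute, and $d_{TV}$ denotes the total variation distance between distributions.

\begin{theorem}\label{thm_reduction}
Let $\R$ be any random $D\times k$ matrix with $D\geq3$, and let $\epsilon=(k/\log D)^{1/6}$. There is a random seed $\omega$, which includes $\R$ and determines a Cauchy law, a nonnegative diagonal matrix $G$ and a noise law on $\mathbb{R}^k$, with the following property.

For every $d$ and all $u,v\in\Delta_d$, there is a random pair $u',v'\in\Delta_D$, independent of $\R$, such that $|\rho(u',v')-\rho(u,v)|=O(\epsilon)$ always holds and
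\begin{align}\label{eqn_tv}
d_{TV}\Big(\left(\R,\ u'\R,\ v'\R\right),\ \left(\R,\ u\C G+Z,\ v\C G+Z'\right)\Big)=O(\epsilon).
\end{align}
Here, given $\omega$, the $d$ rows of $\C$ follow the Cauchy law, $Z$ and $Z'$ follow the noise law, and all are independent.
\end{theorem}
\pf See Appendix~\ref{app_reduction}.\done

The idea is that the data can supply the heavy tails that the matrix may lack. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and put weight $1/\Gamma_j\approx1/j$ on a random coordinate $K_j$. Up to normalization this is a histogram obeying Zipf's law. Its sketch $\sum_j\R_{K_j}/\Gamma_j$, where $\R_i$ denotes the $i$-th row, is a LePage series. After centering, the infinite series is 1-stable for any matrix.

The difficulty is that we can use only finitely many terms, while the rows of $\R$ may have wildly different sizes and directions. The omitted terms may then dominate the series. We therefore spend an $O(\epsilon)$ fraction of the mass on noise, spread over $\Theta(\log D)$ scales. Since the leverage scores of vectors in $\mathbb{R}^k$ sum to at most $k$, there is a scale at which this noise hides the truncation.

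Theorem~\ref{thm_reduction} lets any decoder or quantizer designed for $\R$ be run on $u\C G+Z$. For example, let $V_{D,k}$ be the minimax mean squared error for estimating $\rho$ on $\Delta_D$, over all linear sketches with $k$ measurements. Let $V_k^*$ be the same quantity for Cauchy sketches, with the worst case taken over all dimensions.

\begin{corollary}
$V_k^*-O\left((k/\log D)^{1/6}\right)\leq V_{D,k}\leq V_k^*$.
\end{corollary}
\pf A Cauchy sketch is a linear sketch, which gives the upper bound. Conversely, take $\R$ and an estimator $\hat\rho$, which we may assume has values in $[0,1]$. The risk of $\hat\rho(\R,u\C G+Z,v\C G+Z')$ at $(u,v)$ is at most $E\left(\hat\rho(\R,u'\R,v'\R)-\rho(u',v')\right)^2+O(\epsilon)$. As $(u',v')$ is independent of $\R$, this expectation is at most the worst-case risk of $\hat\rho$.\done

\section{$k=1$ and Sign Projections}\label{sec_sign}

For signs we use two variants of the reduction. In the first, the two histograms receive the same noise. In the second, they receive noise on disjoint coordinates. From now on $\epsilon=(\log D)^{-1/6}$.

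\begin{lemma}\label{lem_sign}
For every random $r\in\mathbb{R}^D$, $D\geq 3$, there are random shifts $c,c_1,c_2\in[-\infty,\infty]$ with the following property. For every $d$ and all $u,v\in\Delta_d$, there are random pairs $(u',v')$ and $(u'',v'')$ in $\Delta_D$, whose similarities are always $\rho(u,v)+O(\epsilon)$, such that
\begin{align}
E\,P_r(u',v')&=E\,P^c(u,v)+O(\epsilon),\label{eqn_shared}\\
E\,P_r(u'',v'')&=\Pb\left(\sign(x+c_1)\neq\sign(y+c_2)\right)+O(\epsilon).\label{eqn_private}
\end{align}
Here $x,y$ are the Cauchy projections of $u,v$, independent of the shifts. If $\rho(u,v)=0$, then $\rho(u'',v'')=0$.
\end{lemma}
\pf See Appendix~\ref{app_sign}.\done

For a continuous function $f$ on $[0,1]$, define the worst-case errors
\begin{align}\notag
\Err_f(r)=\sup_{u,v\in\Delta_D}\left|P_r(u,v)-f(\rho(u,v))\right|,\qquad
\Err_f^*=\sup_d\sup_{u,v\in\Delta_d}\left|P(u,v)-f(\rho(u,v))\right|.
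\end{align}

\begin{theorem}\label{thm_balanced}
Let $r\in\mathbb{R}^D$ be a random vector, and let $u,v\in\Delta_d$.

(a) Some pair in $\Delta_D$ with similarity $\rho(u,v)+O(\epsilon)$ has $P_r\leq P(u,v)+O(\epsilon)$.

(b) If $r$ is balanced, some pair in $\Delta_D$ with similarity $\rho(u,v)+O(\epsilon)$ has $P_r\geq P(u,v)-O(\epsilon)$.

\noindent Consequently, for every continuous $f$,
\begin{align}\label{eqn_minimax}
\lim_{D\to\infty}\ \inf_{r\text{ balanced}}\Err_f(r)=\Err_f^* .
\end{align}
\end{theorem}
\pf Part (a) follows from (\ref{eqn_shared}) and $P^c\leq P$, by choosing a realization of $(u',v')$ at which $P_r$ is at most its mean.

For (b), let $Q(u,v)$ be the probability on the right of (\ref{eqn_private}). The marginals of $x$ and $y$ are standard Cauchy for every pair, and for the pair $(h_1,h_{-1})$ they are independent. Conditioning on the shifts and using Lemma~\ref{lem_formula},
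\begin{align}\notag
Q(h_1,h_{-1})-Q(u,v)=\tfrac12E\,\Psi_{u,v}(c_1,c_2)\leq\tfrac12-P(u,v).
\end{align}
Since $r$ is balanced, (\ref{eqn_private}) applied to $(h_1,h_{-1})$ gives $Q(h_1,h_{-1})=\frac12+O(\epsilon)$. Hence $Q(u,v)\geq P(u,v)-O(\epsilon)$, and (b) follows from (\ref{eqn_private}).

Using (a) when $P(u,v)\leq f(\rho)$ and (b) otherwise, the uniform continuity of $f$ gives $\Err_f(r)\geq\Err_f^*-o(1)$, uniformly in balanced $r$. The Cauchy projection is itself balanced, which proves (\ref{eqn_minimax}).\done

\section{Limits of the Two Approximations}\label{sec_approx}

\subsection{The Acos-$\chi^2$-Kernel}

Part (a) of Theorem~\ref{thm_balanced} makes no assumption on $r$. It is all we need for $f_1$, because the largest error of sign Cauchy projections occurs where $P$ lies below $f_1$. This is a consequence of the first bound in the next lemma. The second bound is used in Section~\ref{sec_near}.

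\begin{lemma}\label{lem_bounds}
Let $\kappa=2-2\log2$. If $1-\rho(u,v)\leq\delta$, then $P(u,v)\leq\frac{2}{\pi^2}\left(2\sqrt\delta+\kappa\delta\right)$. If $1-\rho(u,v)\geq\delta$, then $P(u,v)\geq\left(\frac{4}{\pi^2}-o(1)\right)\delta\log(1/\delta)$ as $\delta\to0$, uniformly in the pair.
\end{lemma}
\pf See Appendix~\ref{app_bounds}.\done

\begin{theorem}\label{thm_acos}
With the infimum taken over all random vectors $r\in\mathbb{R}^D$,
\begin{align}
\lim_{D\to\infty}\ \inf_r\ \Err_{f_1}(r)=\Err_{f_1}^*>0.0315 .
\end{align}
\end{theorem}
\pf Put $b=\sqrt{1-\rho}$. By Lemma~\ref{lem_bounds}, $P-f_1(\rho)\leq\frac{2}{\pi^2}\varphi(b)$, where
\begin{align}\notag
\varphi(b)=2b+\kappa b^2-\pi\sin^{-1}(b/\sqrt2),\qquad \varphi'(b)=2+2\kappa b-\frac{\pi}{\sqrt{2-b^2}} .
\end{align}
The derivative is concave, negative at $0$ and positive at $1$. So $\varphi$ first decreases and then increases, and
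\begin{align}\notag
P-f_1(\rho)\leq\frac{2}{\pi^2}\max\{\varphi(0),\varphi(1)\}=\frac{2}{\pi^2}\left(2+\kappa-\frac{\pi^2}{4}\right)<0.03 .
\end{align}
On the other hand, $\sup\left(f_1(\rho)-P\right)>0.0315$ by (\ref{eqn_num1}). Thus $\Err_{f_1}^*=\sup\left(f_1(\rho)-P\right)$, and Theorem~\ref{thm_balanced}(a) gives $\Err_{f_1}(r)\geq\Err_{f_1}^*-o(1)$ for every $r$. The Cauchy projection gives the matching upper bound.\done

\subsection{Other Functions of the Similarity}

By (\ref{eqn_num3}) and Lemma~\ref{lem_pairs}, $\Err^*_{f_2}>0.0229$. In view of (\ref{eqn_minimax}), no balanced projection extends the bound $0.0192$ for $f_2$ from binary data to all histograms. A constant error also remains if we are free to choose $f$. For unbalanced $r$ we need a normalization to exclude $r=0$, $f=0$. We use $f(0)=1/2$, which both $f_1$ and $f_2$ satisfy.

\begin{theorem}\label{thm_link}
Let $f$ be continuous and let $D$ be sufficiently large, depending on $f$. Then $\Err_f(r)>0.0155$ for every balanced $r$. If $f(0)=1/2$, then $\Err_f(r)>0.011$ for every $r$.
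\end{theorem}
\pf The two pairs in (\ref{eqn_num2}) have the same similarity, so $2\Err_f^*>0.0311$. The first claim now follows from (\ref{eqn_minimax}).

For the second, let $e=\Err_f(r)$ and $\theta=E\,\theta_c$, with $c$ from Lemma~\ref{lem_sign}. By (\ref{eqn_shared}), $|E\,P^c(u,v)-f(\rho)|\leq e+o(1)$ for every pair. The pair $(h_1,h_{-1})$ gives $\theta\geq1-2e-o(1)$. Lemma~\ref{lem_pairs} and (\ref{eqn_num3}) give
\begin{align}\notag
2e+o(1)\geq E\,P^c(A_{1/36})-E\,P^c(B_{1/36})\geq0.0229\,\theta .
\end{align}
Hence $e\geq0.0229/2.0458-o(1)$, and $0.0229/2.0458>0.0111$.\done

\section{Sign Projections for Near Neighbor Search}\label{sec_near}

In near neighbor search one does not need a formula for the collision probability. It is enough that the signs of close pairs differ less often than those of distant pairs. Say that $\delta'$ is {\em resolvable from} $\delta$ if there are constants $p_1<p_2$ such that, for every $D$, some random $r\in\mathbb{R}^D$ satisfies
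\begin{align}\notag
P_r(u,v)\leq p_1\ \text{ whenever }\ \rho(u,v)\geq1-\delta',\qquad
P_r(u,v)\geq p_2\ \text{ whenever }\ \rho(u,v)\leq1-\delta .
\end{align}
If $P_r$ were exactly $f_1(\rho)$ or $f_2(\rho)$, every $\delta'<\delta$ would be resolvable from $\delta$.

\begin{theorem}\label{thm_near}
As $\delta\to0$, the supremum of all $\delta'$ resolvable from $\delta$ is $(1+o(1))\,\delta^2\log^2(1/\delta)$. Sign Cauchy projections attain this asymptotic value.
\end{theorem}
\pf The two bounds of Lemma~\ref{lem_bounds} show that Cauchy projections resolve $\delta'=(1-o(1))\delta^2\log^2(1/\delta)$ from $\delta$.

Conversely, suppose $\delta'$ is resolvable from $\delta$. Fix $0<\delta_1<\delta'$ and $\delta<\delta_2\leq1/3$. With $\theta=E\,\theta_c$, equation (\ref{eqn_shared}) and Lemma~\ref{lem_pairs} give, for large $D$,
\begin{align}\notag
\theta P(A_{\delta_1})\leq p_1+O(\epsilon)<p_2-O(\epsilon)\leq\theta P(B_{\delta_2}).
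\end{align}
So $P(A_{\delta_1})<P(B_{\delta_2})$. Letting $\delta_1\uparrow\delta'$ and $\delta_2\downarrow\delta$, we obtain
\begin{align}\notag
\frac{4}{\pi^2}\sqrt{\delta'}\leq P(A_{\delta'})\leq P(B_\delta)=\left(\frac{4}{\pi^2}+o(1)\right)\delta\log(1/\delta),
\end{align}
which is the required bound.\done

\section{Conclusion}\label{sec_conclusion}

On random Zipf histograms, every short linear sketch behaves like a Cauchy sketch with added noise. As a result, the error of the $\chi^2$ approximations in~\cite{LSH} comes from taking the sign of a linear measurement, and a different distribution does not remove it. For the acos-$\chi^2$-kernel, a different distribution does not even reduce the limiting worst-case error.

Within short linear sketches, Theorem~\ref{thm_reduction} leaves two sources of improvement: the dependence between the columns and the decoding of the measurements. We have not determined the best choice of either. We also do not know whether the slow dependence on $D$ in our bounds is necessary.

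\appendix

\section{Proof of Lemmas~\ref{lem_formula} and~\ref{lem_pairs}}\label{app_formula}

\textbf{Lemma~\ref{lem_formula}.} Infinite shifts are trivial, so assume they are finite. For $w\neq0$, the integrals $\frac2\pi\int_{1/L}^L\sin(sw)\frac{ds}{s}$ converge boundedly to $\sign(w)$ as $L\to\infty$. For $s,t>0$ we have $\|su+tv\|_1=s+t$, and hence
\begin{align}\notag
\mathrm{Cov}\left(\sin(s(x+c_1)),\sin(t(y+c_2))\right)=\tfrac12\left(e^{-\|su-tv\|_1}-e^{-s-t}\right)\cos(sc_1-tc_2).
\end{align}
The factor in parentheses is nonnegative. Monotone convergence at $c_1=c_2=0$ shows that it is integrable against $ds\,dt/(st)$. Dominated convergence then gives
\begin{align}\notag
\Psi_{u,v}(c_1,c_2)=\frac{2}{\pi^2}\int_0^\infty\!\!\int_0^\infty\left(e^{-\|su-tv\|_1}-e^{-s-t}\right)\cos(sc_1-tc_2)\frac{ds\,dt}{st}\leq\Psi_{u,v}(0,0)=1-2P(u,v).
\end{align}
Next, $P^c(u,v)=\frac12\left(\Psi_{u,u}(c,c)-\Psi_{u,v}(c,c)\right)$. Substituting $s=\lambda(1+z)/2$ and $t=\lambda(1-z)/2$,
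\begin{align}\notag
P^c(u,v)=\frac{2}{\pi^2}\int_{-1}^1\int_0^\infty\left(e^{-\lambda|z|}-e^{-\lambda F(z)}\right)\cos(c\lambda z)\frac{d\lambda}{\lambda}\,\frac{dz}{1-z^2}.
\end{align}
The inner integral equals $\frac12\log\frac{F^2+c^2z^2}{z^2+c^2z^2}$. This proves (\ref{eqn_formula}), and $P^c\leq P$ follows.

\medskip\noindent\textbf{Lemma~\ref{lem_pairs}.} Take $u=h_b$ and $v=h_a$ with $a<b$, and put $\sigma=(b-a)/2$, $\tau=(a+b)/2$. Then $F(z)=\max\{|z|,\sigma+\tau z\}$. The inner integral above also equals $\int_{|z|/F}^1\frac{ds}{s(1+c^2s^2)}$. For $0<s<1$, the set $\{z:|z|<sF(z)\}$ is the interval $\left(-\frac{\sigma s}{1+\tau s},\frac{\sigma s}{1-\tau s}\right)$, whose measure under $\frac{dz}{1-z^2}$ is $\tanh^{-1}(bs)-\tanh^{-1}(as)$. Therefore
\begin{align}\label{eqn_twobin}
P^c(h_b,h_a)=\frac{2}{\pi^2}\int_0^1\frac{\tanh^{-1}(bs)-\tanh^{-1}(as)}{s(1+c^2s^2)}ds,\qquad
P(h_b,h_a)=\frac{2}{\pi^2}\left(\Phi(b)-\Phi(a)\right).
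\end{align}
This gives $P(A_\delta)$. For $P(B_\delta)$, substitute $t=\frac{1-s}{1+s}$ in $\Phi(1)-\Phi(a)=\int_a^1\tanh^{-1}(t)\frac{dt}{t}$. With $w=\frac{2\delta}{1-\delta}$, we have $f_2(1-\delta)=\frac{2}{\pi^2}\int_0^{\pi/2}\tan^{-1}(w\cot t)dt$. This vanishes at $w=0$ and has derivative $\frac{2}{\pi^2}\frac{\log(1/w)}{1-w^2}$, so it equals $P(B_\delta)$.

For $O_\delta$ we have $F(z)=\delta+(1-\delta)|z|$. By (\ref{eqn_formula}),
\begin{align}\notag
\frac{d}{d\delta}P(O_\delta)=\frac{4}{\pi^2}\int_0^1\frac{dz}{(1+z)F(z)}=\frac{4}{\pi^2}\frac{\log(2\delta)}{2\delta-1},
\end{align}
and we integrate from $P(O_0)=0$.

Finally, consider the probability density on $(0,1)$ proportional to $\tanh^{-1}(s)/s$. By (\ref{eqn_twobin}), $\theta_c$ is the mean of the nonincreasing function $1/(1+c^2s^2)$ under this density. For $0\leq b\leq1$, the ratio $\tanh^{-1}(bs)/\tanh^{-1}(s)$ is nonincreasing, because the ratio of derivatives $b(1-s^2)/(1-b^2s^2)$ is. So the numerator in (\ref{eqn_twobin}), divided by $\tanh^{-1}(s)$, is nonincreasing for $A_\delta$. It is nondecreasing for $B_\delta$ with $\delta\leq1/3$, where $b=1$ and $a\geq0$. Chebyshev's inequality for monotone functions gives the two inequalities.

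\section{Proof of Theorem~\ref{thm_reduction}}\label{app_reduction}

We may assume that $\epsilon$ is below a small absolute constant, so that $D$ is large. Otherwise the claim is trivial with $(u',v')=O_{1-\rho}$, padded with zeros. Put $M=\lfloor D^{1/4}\rfloor$ and $H=\sum_{j\leq M}1/j$. Let $\mathbf{e}_1,\ldots,\mathbf{e}_D$ be the unit vectors. A {\em random index} is uniform on $\{1,\ldots,D\}$, and all random indices are independent of each other and of $\R$.

\subsection{The Noise}

For $\beta\in\{1,2\}$ and $j\leq M$, draw random indices $I_j^\beta,J_j^\beta$. The seed $\omega$ consists of these indices and $\R$. (The block $\beta=2$ is needed only for Lemma~\ref{lem_sign}.) For $g\in[-1,1]^M$, define
\begin{align}\notag
w^\beta(g)=\epsilon\sum_{j\leq M}\frac1j\left((1+g_j)\mathbf{e}_{I_j^\beta}+(1-g_j)\mathbf{e}_{J_j^\beta}\right),\qquad
y_j^\beta=\frac1j\left(\R_{I_j^\beta}-\R_{J_j^\beta}\right).
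\end{align}
The vector $w^\beta(g)$ is nonnegative with total mass $2\epsilon H$, and $w^\beta(g)\R=w^\beta(0)\R+\epsilon\sum_jg_jy_j^\beta$. For $y\in\mathbb{R}^k$, let
\begin{align}\notag
|y|_\beta=\min\Big\{\|a\|_2:\ a\in\mathbb{R}^M,\ \sum_ja_jy_j^\beta=y\Big\},\qquad \|y\|^2=|y|_1^2+|y|_2^2,
\end{align}
with $\min\emptyset=\infty$. Given $\omega$, the function $\|\cdot\|$ is a Euclidean norm on the subspace where it is finite.

Let $g$ have i.i.d.\ entries with density $\cos^2(\pi t/2)$ on $[-1,1]$. We claim that, given $\omega$, every fixed $y$ satisfies
\begin{align}\label{eqn_smooth}
d_{TV}\left(w^\beta(g)\R+y,\ w^\beta(g)\R\right)\leq\frac{\pi}{2\epsilon}\|y\| .
\end{align}
Indeed, the square root of this density is absolutely continuous on $\mathbb{R}$, and its derivative has $L^2$ norm $\pi/2$. Translation by $a_j$ therefore moves it by at most $\frac\pi2|a_j|$ in $L^2$. For densities $p,q$, the quantity $\|\sqrt p-\sqrt q\|_2^2$ is subadditive over products and is at least $d_{TV}(p,q)^2$. So $d_{TV}(g+a,g)\leq\frac\pi2\|a\|_2$. Taking the shortest $a$ with $\epsilon\sum_ja_jy_j^\beta=y$ proves (\ref{eqn_smooth}).

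\subsection{Choosing a Scale}

Fix $\beta$ and let $\lambda_j=|y_j^\beta|_\beta^2$. This is the $j$-th diagonal entry of the orthogonal projection of $\mathbb{R}^M$ onto the orthogonal complement of the kernel of $a\mapsto\sum_ja_jy_j^\beta$. Hence $\sum_j\lambda_j\leq k$.

Let $\lambda_j'\in[0,\infty]$ be the squared norm of $y_j^\beta$ when the minimum is restricted to $a_j=0$. Minimizing first over the other coefficients gives
\begin{align}\notag
\lambda_j=\min_{a_j}\left\{a_j^2+(1-a_j)^2\lambda_j'\right\}=\frac{\lambda_j'}{1+\lambda_j'}\geq\frac12\min\{1,\lambda_j'\},
\end{align}
where $\lambda_j=1$ if $\lambda_j'=\infty$.

Let $\xi,\xi'$ be the rows of $\R$ at two fresh random indices. Given $\R$, the vector $y_j^\beta$ is independent of the other $y_i^\beta$ and has the distribution of $(\xi-\xi')/j$. Also, the restriction $a_j=0$ can only increase a norm. Thus
\begin{align}\notag
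E\min\left\{1,|\xi-\xi'|_\beta^2/j^2\right\}\leq E\min\{1,\lambda_j'\}\leq2E\lambda_j .
\end{align}
Summing over $j$ and $\beta$ gives $\sum_{j\leq M}E\min\{1,\|\xi-\xi'\|^2/j^2\}\leq4k$. Since $\sum_{\sqrt M\leq j\leq M}1/j\geq\frac19\log D$, there is an integer $n\in[\sqrt M,M]$, depending only on the distribution of $\R$, such that
\begin{align}\label{eqn_eta}
\eta=n\,E\left(\min\left\{1,\|\xi-\xi'\|^2/n^2\right\}\,\big|\,\omega\right)\qquad\text{satisfies}\qquad E\eta\leq\frac{36k}{\log D}=36\epsilon^6 .
\end{align}

\subsection{The Cauchy Law}

In this subsection we condition on $\omega$. By averaging over $\xi'$, some row $\xi_0$ of $\R$ satisfies $nE\min\{1,\|\xi-\xi_0\|^2/n^2\}\leq\eta$. Take the first such row. Call a row {\em far} if $\|\R_i-\xi_0\|>n$. Let $\tilde\R_i=\xi_0$ for far rows and $\tilde\R_i=\R_i$ otherwise, and let $\mu$ be the average of the $\tilde\R_i$. For a random index $K$ and $\zeta=\tilde\R_K-\mu$, we have
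\begin{align}\label{eqn_trunc}
\Pb(\R_K\text{ is far})\leq\eta/n,\qquad E\zeta=0,\qquad E\|\zeta\|^2\leq E\|\tilde\R_K-\xi_0\|^2\leq n\eta .
\end{align}
Draw random indices $K_1,K_2,\ldots$ and an independent unit-rate Poisson process $\Gamma_1<\Gamma_2<\cdots$. Put $\zeta_j=\tilde\R_{K_j}-\mu$ and $Y=\sum_{j\geq1}\zeta_j/\Gamma_j$. The series converges almost surely, because given the $\Gamma_j$ its terms are independent and centered, with summable variances.

Let $m_1,\ldots,m_d$ be positive numbers summing to one. Give each $j$ an independent label $i_j$, equal to $i$ with probability $m_i$. The point sets $\{m_i\Gamma_j:i_j=i\}$ are independent unit-rate Poisson processes. Hence
\begin{align}\label{eqn_Yi}
Y_i=\sum_{j:\,i_j=i}\frac{\zeta_j}{m_i\Gamma_j},\qquad i=1,\ldots,d,
\end{align}
are independent copies of $Y$, and $\sum_im_iY_i=Y$. This shows that $Y$ is strictly 1-stable.

The characteristic function of each coordinate of $Y$ thus satisfies $\phi(s+t)=\phi(s)\phi(t)$ for $s,t>0$. So the coordinate is a constant plus a nonnegative multiple of a standard Cauchy variable. We can therefore write $Y_i=\C_iG_0+\nu$, where $G_0$ is nonnegative and diagonal, $\nu\in\mathbb{R}^k$, and the $\C_i$ are independent samples from a Cauchy law. (Where $G_0$ has a zero on its diagonal, use independent standard Cauchy variables for that coordinate.) This law, $G_0$ and $\nu$ are determined by $\omega$.

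\subsection{The Histograms}

Now let $u,v\in\Delta_d$, and delete the coordinates where both vanish. Use $m_i=(u_i+v_i)/2$ for the labels, and put $p_j=u_{i_j}/m_{i_j}$ and $q_j=v_{i_j}/m_{i_j}$. Then
\begin{align}\notag
p_j+q_j=2,\qquad Ep_j=Eq_j=1,\qquad Ep_jq_j=\rho(u,v).
\end{align}
Draw further random indices $K_j',K_j''$ for $j\leq n$. With $\Lambda=\log n+1/\epsilon$, define
\begin{align}\notag
\hat u&=\sum_{j\leq n}\frac{p_j}{\Gamma_j}\mathbf{e}_{K_j}+\frac{s_u}{n}\sum_{j\leq n}\mathbf{e}_{K_j'}, & s_u&=\Lambda-\sum_{j\leq n}\frac{p_j}{\Gamma_j},\\\notag
\hat v&=\sum_{j\leq n}\frac{q_j}{\Gamma_j}\mathbf{e}_{K_j}+\frac{s_v}{n}\sum_{j\leq n}\mathbf{e}_{K_j''}, & s_v&=\Lambda-\sum_{j\leq n}\frac{q_j}{\Gamma_j}.
\end{align}
The entries of each vector sum to $\Lambda$. Let $\mathcal{E}$ be the event that the $4M$ indices in $\omega$ and the $3n$ indices just used are all distinct, and that
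\begin{align}\label{eqn_conc}
\Big|\sum_{j\leq n}a_j/\Gamma_j-(Ea_1)\log n\Big|\leq1/\epsilon\qquad\text{for each of the sequences } a_j=p_j,\ q_j,\ p_jq_j .
\end{align}
We claim that $\Pb(\mathcal{E})=1-O(\epsilon)$. A repeated index has probability $O(M^2/D)=O(\epsilon)$. In (\ref{eqn_conc}) we have $0\leq a_j\leq2$. The first two terms sum to at most $4/\Gamma_1$, which exceeds $1/(2\epsilon)$ with probability $O(\epsilon)$. For $j\geq3$ we have $E\Gamma_j^{-2}=\frac{1}{(j-1)(j-2)}$, so $E|1/\Gamma_j-1/j|=O(j^{-3/2})$ by the Cauchy--Schwarz inequality. Moreover, $\sum_{j\leq n}(a_j-Ea_j)/j$ has bounded variance. The rest of the expression in (\ref{eqn_conc}) therefore has bounded first absolute moment, and Markov's inequality proves the claim.

Let $g,g'$ be independent copies of the vector in (\ref{eqn_smooth}), independent of everything else. Put $L=\Lambda+2\epsilon H$. On $\mathcal{E}$, define
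\begin{align}\label{eqn_pair}
u'=\left(\hat u+w^1(g)\right)/L,\qquad v'=\left(\hat v+w^1(g')\right)/L .
\end{align}
Off $\mathcal{E}$, let $(u',v')=O_{1-\rho(u,v)}$. This pair is independent of $\R$. On $\mathcal{E}$ we have $0\leq s_u,s_v\leq2/\epsilon$, so $u',v'\in\Delta_D$.

On $\mathcal{E}$, the coordinate $K_j$ contributes $p_jq_j/\Gamma_j$ to $L\rho(u',v')$. The coordinates $K_j',K_j''$ contribute nothing, and the noise contributes between $0$ and $2\epsilon H$. Since $H=O(\log n)$ and $\log n\geq\frac19\log D\geq\frac19\epsilon^{-6}$, we get
\begin{align}\notag
L=(1+O(\epsilon))\log n,\qquad L\rho(u',v')=(\rho(u,v)+O(\epsilon))\log n .
\end{align}
Thus $\rho(u',v')=\rho(u,v)+O(\epsilon)$ in all cases.

\subsection{Comparing the Sketches}

Let $\mathcal{E}'$ be the event that $\mathcal{E}$ holds and no row with index $K_j$, $K_j'$ or $K_j''$, $j\leq n$, is far. By (\ref{eqn_eta}) and (\ref{eqn_trunc}), $\Pb(\mathcal{E}')\geq\Pb(\mathcal{E})-3E\eta=1-O(\epsilon)$. By (\ref{eqn_Yi}), $\sum_iu_iY_i=\sum_{j\geq1}p_j\zeta_j/\Gamma_j$. So on $\mathcal{E}'$,
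\begin{align}\label{eqn_decomp}
\hat u\R=\Lambda\mu+\sum_iu_iY_i+X_u,\qquad
X_u=\frac{s_u}{n}\sum_{j\leq n}\left(\tilde\R_{K_j'}-\mu\right)-\sum_{j>n}\frac{p_j\zeta_j}{\Gamma_j}.
\end{align}
Given $\omega$, the terms within each of these two sums are orthogonal in mean square for the Euclidean norm $\|\cdot\|$. By (\ref{eqn_trunc}),
\begin{align}\notag
E\Big(\Big\|\frac1n\sum_{j\leq n}(\tilde\R_{K_j'}-\mu)\Big\|^2\,\Big|\,\omega\Big)\leq\eta,\qquad
E\Big(\Big\|\sum_{j>n}\frac{p_j\zeta_j}{\Gamma_j}\Big\|^2\,\Big|\,\omega\Big)\leq\sum_{j>n}\frac{4n\eta}{(j-1)(j-2)}\leq8\eta .
\end{align}
It follows that
\begin{align}\label{eqn_small}
E\left(\|X_u\|1_{\mathcal{E}'}\right)\leq(2/\epsilon+3)\sqrt{E\eta}=O(\epsilon^2).
\end{align}
The same holds for the corresponding error $X_v$. Define
\begin{align}\notag
G=G_0/L,\qquad Z^\beta(g)=\left(\Lambda\mu+\nu+w^\beta(g)\R\right)/L,\qquad Z=Z^1(g),\qquad Z'=Z^1(g').
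\end{align}
Given $\omega$, the objects $\C,Z,Z'$ are independent, and neither the Cauchy law nor the noise law depends on $(u,v)$. On $\mathcal{E}'$, equations (\ref{eqn_pair}) and (\ref{eqn_decomp}) give
\begin{align}\label{eqn_final}
u'\R=u\C G+Z+X_u/L,\qquad v'\R=v\C G+Z'+X_v/L .
\end{align}
Condition on everything except $g$ and $g'$. This fixes $\R$, $u\C G$, $v\C G$, $X_u$, $X_v$ and the event $\mathcal{E}'$. On $\mathcal{E}'$, by (\ref{eqn_smooth}), deleting the two error terms in (\ref{eqn_final}) changes the conditional distribution by at most $\frac{\pi}{2\epsilon}(\|X_u\|+\|X_v\|)$ in total variation. Taking expectations, using (\ref{eqn_small}) and adding $1-\Pb(\mathcal{E}')$, we obtain (\ref{eqn_tv}).

\section{Proof of Lemma~\ref{lem_sign}}\label{app_sign}

We use Appendix~\ref{app_reduction} with $k=1$ and $\R=r$, so that $x=u\C$ and $y=v\C$. There is only one Cauchy law on $\mathbb{R}$, so $(x,y)$ is independent of $(\omega,g,g')$. Put
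\begin{align}\notag
c=c_1=Z^1(g)/G,\qquad c_2=Z^2(g')/G,
\end{align}
where $z/0$ means $+\infty$ for $z\geq0$ and $-\infty$ for $z<0$. Then $\sign(xG+Z^1(g))=\sign(x+c)$, and similarly for $y$ and for $c_2$. The distribution of the shifts does not depend on $(u,v)$.

To define $(u'',v'')$, replace $w^1(g')$ by $w^2(g')$ in (\ref{eqn_pair}). The estimates of the similarity and of the total variation are unchanged, which gives (\ref{eqn_private}). If $\rho(u,v)=0$, then $p_jq_j=0$ for all $j$, so the supports are disjoint on $\mathcal{E}$. The pair $O_1$ used off $\mathcal{E}$ is also disjoint.

To define $(u',v')$, replace $g'$ by $g$ in (\ref{eqn_pair}). The estimate of the similarity is again unchanged, and (\ref{eqn_final}) holds with $Z'=Z$. Condition on everything except $g$. The events $\{xG+Z+X_u/L\geq0\}$ and $\{xG+Z\geq0\}$ are nested. The probability that exactly one occurs is therefore the difference of their probabilities, which is at most $\frac{\pi}{2\epsilon}\|X_u\|$ by (\ref{eqn_smooth}). By (\ref{eqn_small}), $\sign(u'r)=\sign(x+c)$ with probability $1-O(\epsilon)$. The same holds for $v'$ and $y$, which proves (\ref{eqn_shared}).

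\section{Proof of Lemma~\ref{lem_bounds}}\label{app_bounds}

Let $T$ equal $\frac{v_i-u_i}{u_i+v_i}$ with probability $\frac{u_i+v_i}{2}$. Then $|T|\leq1$, $ET=0$, $ET^2=1-\rho$ and $F(z)=E|z-T|$. Put $W(z)=F(z)-|z|$, so that $W(\pm z)=2E(\pm T-z)_+$ for $z\geq0$. By (\ref{eqn_formula}),
\begin{align}\notag
\frac{\pi^2}{2}P(u,v)=\int_{-1}^1\log\left(1+\frac{W(z)}{|z|}\right)\frac{dz}{1-z^2},\qquad\int_{-1}^1W(z)dz=1-\rho .
\end{align}

For the upper bound, we may assume $b=\sqrt{1-\rho}>0$. Split $\frac{1}{1-z^2}=1+\frac{z^2}{1-z^2}$. Over $W\geq0$, the expression $\log(1+W/|z|)-W/b$ is largest at $W=(b-|z|)_+$, and its maximum integrates to $b$. So the first part of the integral is at most $b+b^2/b=2b$. Using $\log(1+t)\leq t$, the second part is at most
\begin{align}\notag
\int_{-1}^1\frac{|z|W(z)}{1-z^2}dz=2E\left(|T|^3\int_0^1\frac{s(1-s)}{1-T^2s^2}ds\right)\leq2b^2\int_0^1\frac{s\,ds}{1+s}=\kappa b^2 .
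\end{align}

For the lower bound, let $\lambda=\log(1/\delta)$ and $\sigma=W(0)$. The convex function $F$ has a supporting line $\sigma+\tau z$ at $0$, and $\sigma+|\tau|\leq1$ because $F(\pm1)=1$. Thus $F$ dominates the corresponding function for the pair $(h_{\tau+\sigma},h_{\tau-\sigma})$. By (\ref{eqn_twobin}) and $\Phi'\geq1$, we get $\frac{\pi^2}{2}P(u,v)\geq2\sigma$. This settles the case $\sigma\geq\delta\lambda$.

Suppose $\sigma<\delta\lambda$, and put $z_0=\lambda^{-2}$ and $z_1=\delta\lambda^2$. On each side of the origin, $W$ is convex, nonincreasing in $|z|$, and zero at $\pm1$. Hence
\begin{align}\notag
\delta\leq\int_{-1}^1W\leq2z_0\sigma+\tfrac12\left(W(z_0)+W(-z_0)\right),
\end{align}
so $W(z_0)+W(-z_0)\geq2\delta(1-2/\lambda)$. For $z_1\leq|z|\leq z_0$ we have $W(z)/|z|\leq1/\lambda$. Integrating over this range only,
\begin{align}\notag
\frac{\pi^2}{2}P(u,v)\geq\left(1-\frac1\lambda\right)\left(W(z_0)+W(-z_0)\right)\log\frac{z_0}{z_1}\geq(2-o(1))\delta\lambda .
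\end{align}

\end{document}
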